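# A short proof of condition number estimates for a preconditioner in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a new proof of S. Ulbrich's condition number estimates for a factorized preconditioner in parabolic optimal control with distributed control and regularization parameter $\alpha$. For a space-time tracking functional, the bound is independent of $\alpha$ if the control is unconstrained and acts everywhere. It is $O(\alpha^{-1/2})$ as $\alpha\to0$ for any measurable inactive set, also with an additional terminal observation. Without terminal observation it improves to $O(\alpha^{-1/4})$ if the active set is Lipschitz and cylinder-like and the adjoint Dirichlet problem on it is sufficiently regular. All three bounds follow from one energy inequality for a forward equation. No splitting of the adjoint state and no transmission problem is needed.

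## 1 Introduction

We study a preconditioner for optimal control problems of the type

$$\min_{y,u}\; f(y)+\frac\alpha2\|u\|^2_{L^2(\Omega_T)},\qquad u\in U_{ad},$$

where $\alpha>0$, $\Omega_T=(0,T)\times\Omega$, and the state solves

$$y_t-\nabla\cdot(\sigma\nabla y)+a_1\cdot\nabla y+a_0y=g+u \ \text{ on }\Omega_T,\qquad y(0)=y_0,\qquad y|_{(0,T)\times\partial\Omega}=0.$$

Here $f$ is a quadratic tracking functional, and $U_{ad}$ may impose box constraints or confine the control to a subdomain. A semismooth Newton step leads to a saddle point system with the operator

$$\begin{pmatrix}M^*M&A^*\\A&-CC^*\end{pmatrix},$$

where $A$ is the parabolic operator, $M$ is the observation, and $C$ is multiplication by $\alpha^{-1/2}1_{\mathcal I}$ for the current inactive set $\mathcal I$. Formally, the Schur complement and its preconditioner are

$$K=A(M^*M)^{-1}A^*+CC^*,\qquad \hat K=(A+CIM)(M^*M)^{-1}(A+CIM)^*,$$

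where $I$ maps observations to controls.

Factorizations of this kind were introduced by Pearson and Wathen [6] and applied to time-dependent problems in [5]. Discrete versions for active set methods are analyzed in [7]. Schiela and Ulbrich [8] developed the function space theory for elliptic problems, and Ulbrich [9] treated the parabolic case. His Theorems 1 and 2 give bounds of order $1$ and $\alpha^{-1/2}$ for the condition number of $K$ relative to $\hat K$. His main estimate, Theorem 3, gives the order $\alpha^{-1/4}$ for space-time tracking under a regularity assumption on the active set. We know of no other proof of these parabolic estimates.

The proofs in [9] work with the adjoint state. They identify its time regularity, embed it into the state space, and estimate three quotients. For the main estimate, the adjoint state is split into a Dirichlet part and the solution of a transmission problem. The latter needs a second energy estimate, in which a surface term is absorbed.

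We prove all three theorems by passing instead to the forward equation

$$y_t-\nabla\cdot(\sigma\nabla y)+a_1\cdot\nabla y+a_0y=\alpha^{-1/2}1_{\mathcal I}(u-y),\qquad y(0)=0.$$

Testing with $y$ gives Theorems 1 and 2. Moreover, the right-hand side vanishes on the active set, so there is nothing to split off. On that set $y$ is controlled by its values on the interface, and this gives Theorem 3.

The last step is the transposition method of Lions and Magenes [3]. Agbanusi [1] used the same sequence of energy estimate, trace inequality and transposition for large coupling limits of the heat equation with a fixed smooth inclusion. The norm comparison at the end of Lemma 1, and the idea of pairing a normal derivative bound with the multiplicative trace inequality, come from [8, 9]. Our contribution is the reduction of the three estimates to a single forward energy inequality. No result of [1, 8, 9] is used in the proofs.

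Section 2 contains the setting and the reduction, and section 3 proves the three theorems. Section 4 verifies, for completeness, a trace inequality and a Green formula that [9] uses as well. Conclusions follow in section 5.

## 2 The preconditioner and its forward equation

### 2.1 Functional setting

We write $\|\cdot\|_S$ and $(\cdot,\cdot)_S$ for the norm and scalar product of $L^2(S)$. Let $\Omega\subset\mathbb R^n$ be a bounded domain and $V=H_0^1(\Omega)$, and let $c_P>0$ satisfy $c_P\|v\|_\Omega^2\le\|\nabla v\|_\Omega^2$ on $V$. The coefficients $\sigma,a_0,a_1$ are bounded and measurable, with $\sigma\ge\sigma_0>0$. We set

$$\phi=\alpha^{-1/2},\qquad c=\max\Big\{0,\ \frac{\|a_1\|^2_{L^\infty}}{\sigma_0}-2\operatorname{ess\,inf}a_0\Big\}.$$

Thus $c=0$ if $a_1=0$ and $a_0\ge0$. The spaces are

$$Y=\{y\in L^2(0,T;V):y_t\in L^2(0,T;V^*)\},\quad Z=L^2(0,T;V)\times L^2(\Omega),\quad U=L^2(\Omega_T).$$

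For a measurable set $\mathcal I\subset\Omega_T$ we define $A:Y\to Z^*$ and $C:U\to Z^*$ by

$$\langle Ay,(\lambda,\mu)\rangle=b(y,\lambda)+(y(0),\mu)_\Omega,\qquad \langle Cu,(\lambda,\mu)\rangle=\phi\,(u,\lambda)_{\mathcal I},$$

$$b(y,\lambda)=\int_0^T\langle y_t,\lambda\rangle_{V^*,V}\,dt+(\sigma\nabla y,\nabla\lambda)_{\Omega_T}+(a_1\cdot\nabla y+a_0y,\lambda)_{\Omega_T}.$$

The unconstrained problem corresponds to $\mathcal I=\Omega_T$. With control constraints, $\mathcal I$ is the inactive set. A smaller control domain $\Omega_c$ is covered by extending controls by zero and taking $\mathcal I\subset(0,T)\times\Omega_c$.

There are two choices of the observation $M:Y\to Q$ and the map $I:Q\to U$.

- **(D)** Space-time tracking: $Q=U$, $My=y$, $I=\mathrm{id}$.
- **(T)** Additional terminal observation: $Q=U\times L^2(\Omega)$, $My=(y,y(T))$, $I(q_1,q_2)=q_1$.

In both cases $\|I\|\le1$, $IMy=y$, and $M$ has dense range. We identify $Q$ and $U$ with their duals. Then $M^*:Q\to Y^*$ has an inverse $M^{-*}$ on its range. As in [9], the operators $K$ and $\hat K$ are defined on $\hat Z=\{z\in Z:A^*z\in\operatorname{ran}M^*\}$ by the quadratic forms

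$$\|z\|_K^2=\|M^{-*}A^*z\|_Q^2+\|C^*z\|_U^2,\qquad \|z\|_{\hat K}^2=\|M^{-*}(A+CIM)^*z\|_Q^2.$$

With $z$ ranging over $\hat Z\setminus\{0\}$, the quantities to be estimated are

$$\kappa_{\hat K}=\frac{\sup\|z\|_K^2/\|z\|_{\hat K}^2}{\inf\|z\|_K^2/\|z\|_{\hat K}^2},\qquad \gamma_{\hat K}=\sup\frac{\|C^*z\|_U^2}{\|z\|_{\hat K}^2}.$$

### 2.2 Reduction to a forward problem

We use the classical variational theory [3, Vol. I, Chaps. 1 and 3]. The space $Y$ embeds into $C([0,T];L^2(\Omega))$, every $y\in Y$ satisfies $\frac{d}{dt}\|y\|_\Omega^2=2\langle y_t,y\rangle$, and $A$ is an isomorphism for all coefficients as above.

The operator $A+CIM$ is $A$ with $a_0$ replaced by $a_0+\phi1_{\mathcal I}$, so it is an isomorphism too. In particular $\|\cdot\|_{\hat K}$ is a norm, and for each $u\in U$ there is a unique $y\in Y$ with $(A+CIM)y=Cu$. This equation reads

$$y(0)=0,\qquad b(y,\lambda)=\phi\,(u-y,\lambda)_{\mathcal I}\quad\forall\,\lambda\in L^2(0,T;V).\tag{1}$$

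**Lemma 1.** *Suppose that for every $u\in U$ the solution of (1) satisfies $\|My\|_Q^2\le\gamma\|u\|_U^2$. Then $\gamma_{\hat K}\le\gamma$ and $\kappa_{\hat K}\le4+6\gamma_{\hat K}$.*

*Proof.* Given $z\in\hat Z$, put $u=C^*z$ and $q=M^{-*}(A+CIM)^*z$, so that $\|q\|_Q=\|z\|_{\hat K}$. With $y$ from (1),

$$\|u\|_U^2=\langle Cu,z\rangle=\langle(A+CIM)y,z\rangle=(My,q)_Q\le\gamma^{1/2}\|u\|_U\|q\|_Q.$$

Hence $\gamma_{\hat K}\le\gamma$. Since $\|z\|_K^2=\|q-I^*u\|_Q^2+\|u\|_U^2$ and $\|I\|\le1$, we also have

$$\tfrac12\|q\|_Q^2\le\|z\|_K^2\le2\|q\|_Q^2+3\|u\|_U^2\le(2+3\gamma_{\hat K})\|q\|_Q^2.\qquad\square$$

## 3 Estimates of the condition number

### 3.1 Measurable inactive sets

The next lemma is the only energy estimate of the paper. We write $\mathcal I(t)=\{x:(t,x)\in\mathcal I\}$, and likewise for other subsets of $\Omega_T$.

**Lemma 2.** *For every measurable $\mathcal I\subset\Omega_T$ and every $u\in U$, the solution of (1) satisfies*

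$$\|y\|_{\mathcal I}^2\le e^{cT}\|u\|_U^2,\tag{2}$$

$$\|y(T)\|_\Omega^2+\sigma_0\|\nabla y\|_{\Omega_T}^2\le\tfrac12\phi\,e^{cT}\|u\|_U^2.\tag{3}$$

*Proof.* Test the equation with $2y(t)$ and use $2|y\,a_1\cdot\nabla y|\le\sigma_0|\nabla y|^2+\sigma_0^{-1}|a_1|^2y^2$. For almost every $t$ this gives

$$\frac{d}{dt}\|y\|_\Omega^2-c\|y\|_\Omega^2+\sigma_0\|\nabla y\|_\Omega^2\le\phi\int_{\mathcal I(t)}2y(u-y)\,dx.$$

Multiply by $e^{c(T-t)}\in[1,e^{cT}]$ and integrate:

$$0\le\|y(T)\|_\Omega^2+\sigma_0\|\nabla y\|_{\Omega_T}^2\le\phi\int_{\mathcal I}e^{c(T-t)}\,2y(u-y)\,dx\,dt.$$

Now $2y(u-y)\le u^2-y^2$ gives (2), and $2y(u-y)\le\frac12u^2$ gives (3). $\square$

We obtain Theorems 1 and 2 of [9] with the same constants.

**Theorem 1.** *In case (D), for every measurable $\mathcal I\subset\Omega_T$,*

$$\kappa_{\hat K}\le4+6\gamma_{\hat K},\qquad\gamma_{\hat K}\le\frac{e^{cT}}{2c_P\sigma_0\,\alpha^{1/2}}.$$

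*If $\mathcal I=\Omega_T$, then also $\gamma_{\hat K}\le e^{cT}$.*

*Proof.* The left-hand side of (3) is at least $c_P\sigma_0\|My\|_Q^2$. For $\mathcal I=\Omega_T$, the left-hand side of (2) equals $\|My\|_Q^2$. Apply Lemma 1. $\square$

**Theorem 2.** *In case (T), for every measurable $\mathcal I\subset\Omega_T$,*

$$\kappa_{\hat K}\le4+6\gamma_{\hat K},\qquad\gamma_{\hat K}\le\frac{e^{cT}}{2\min\{1,c_P\sigma_0\}\,\alpha^{1/2}}.$$

*Proof.* The left-hand side of (3) is at least $\min\{1,c_P\sigma_0\}\|My\|_Q^2$. Apply Lemma 1. $\square$

### 3.2 The main estimate for regular active sets

By (2), any growth of $\|y\|_{\Omega_T}$ as $\alpha\to0$ comes from the active set $\mathcal A=\Omega_T\setminus\mathcal I$. Let $\Gamma(t)=\Omega\cap\partial\mathcal A(t)$ be the interface at time $t$, and put

$$\|w\|_\Sigma^2=\int_0^T\|w(t)\|_{\Gamma(t)}^2\,dt.$$

Sets with Lipschitz boundary are identified with their interiors.

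**Assumption 1**

1. *The sets $\mathcal I$ and $\mathcal A$ have Lipschitz boundary, in the sense that $\mathcal I(t)$ and $\mathcal A(t)$ are Lipschitz uniformly in $t$. The set $\mathcal A$ is cylinder-like: a bi-Lipschitz map $(t,x)\mapsto(t,\tau(t,x))$ of $\Omega_T$ onto itself takes it to a cylinder $(0,T)\times\hat{\mathcal A}$.*

2. *For each $q\in L^2(\mathcal A)$, the adjoint Dirichlet problem on $\mathcal A$ has a solution $p\in L^2\big(0,T;(H_0^1\cap H^{3/2+\varepsilon})(\mathcal A(\cdot))\big)$ with some $\varepsilon>0$. That is, after extending $p$ by zero,*

$$b(w,p)=(w,q)_{\mathcal A}\tag{4}$$

   *for all Lipschitz functions $w$ on $(0,T)\times\mathbb R^n$ that vanish outside $\mathcal A$ and satisfy $w(0)=0$. With a constant $c_{tr,1}$ independent of $q$,*

$$\|\partial_\nu p\|_\Sigma\le c_{tr,1}\|q\|_{\mathcal A}.\tag{5}$$

*Remark 1.* This is Assumption 4 of [9] in weakened form. The uniformity in $t$ is implicit there, since a trace inequality is applied on all $\mathcal I(t)$ with one constant. We require no time derivative of $p$. Moreover, (5) follows from the pointwise-in-time bound [9, (33)] by squaring and integrating.

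The last difference matters. Take the heat equation with $\Omega=(0,2\pi)$ and $\mathcal A=(0,T)\times(0,\pi)$. Then (5) holds by $L^2(0,T;H^2)$ regularity. But $q=1_{\{t>T/2\}}\sin x$ gives $p=m(t)\sin x$ with $m>0$ on $[0,T)$, so the pointwise bound fails for $t<T/2$.

Like [9], we use the multiplicative trace inequality and Green's formula. In the form needed here they read

$$\|w\|_\Sigma^2\le c_{tr,2}^2\,\|w\|_{\mathcal I}\,\|w\|_{L^2(0,T;H^1(\Omega))}\qquad\forall\,w\in Y,\tag{6}$$

$$|b(w,p)-(w,q)_{\mathcal A}|\le\|\sigma\|_{L^\infty}\|\partial_\nu p\|_\Sigma\|w\|_\Sigma\qquad\forall\,w\in Y,\ w(0)=0.\tag{7}$$

The constant $c_{tr,2}$ depends only on the Lipschitz character of the sets $\mathcal I(t)$. Both facts are verified in section 4.

**Theorem 3.** *In case (D), under Assumption 1, we have for all $\alpha>0$*

$$\kappa_{\hat K}\le4+6\gamma_{\hat K},\qquad \gamma_{\hat K}\le e^{cT}\big(1+c_{\mathcal I}^2\alpha^{-1/4}\big)\le e^{cT}\big(1+c_{\mathcal I}\alpha^{-1/8}\big)^2,$$

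*where*

$$c_{\mathcal I}=\|\sigma\|_{L^\infty}\,c_{tr,1}\,c_{tr,2}\Big(\frac{1+c_P^{-1}}{2\sigma_0}\Big)^{1/4}.$$

*Remark 2.* The last bound on $\gamma_{\hat K}$ is the one stated in [9, Theorem 3]. The constant $c_{\mathcal I}$ is not made explicit there, but the value above is the one that its proof yields. The factor $\|\sigma\|_{L^\infty}$ is not listed in [9]. It enters there when the term $\sigma\partial_\nu\lambda_{\mathcal A}$ in [9, (40)] is estimated by [9, (37)].

*Proof.* Let $y$ solve (1), and let $p$ be the function of Assumption 1 for $q=y|_{\mathcal A}$. Since $p\in L^2(0,T;V)$ vanishes on $\mathcal I$, equation (1) gives $b(y,p)=0$. Hence (7) with $w=y$ and (5) yield

$$\|y\|_{\mathcal A}^2\le\|\sigma\|_{L^\infty}c_{tr,1}\|y\|_{\mathcal A}\|y\|_\Sigma.$$

By (6), the Poincaré inequality and Lemma 2,

$$\|y\|_{\mathcal A}^2\le\|\sigma\|_{L^\infty}^2c_{tr,1}^2c_{tr,2}^2\,(1+c_P^{-1})^{1/2}\,\|y\|_{\mathcal I}\,\|\nabla y\|_{\Omega_T}\le c_{\mathcal I}^2\,\phi^{1/2}e^{cT}\|u\|_U^2.$$

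Adding (2), we get $\|y\|_{\Omega_T}^2\le e^{cT}(1+c_{\mathcal I}^2\alpha^{-1/4})\|u\|_U^2$. Apply Lemma 1. $\square$

## 4 The trace inequality and Green's formula

The facts (6) and (7) involve neither $\alpha$ nor the preconditioner. In [9], the first is quoted as Lemma 5, and the second is the integration by parts (38).

### 4.1 The trace inequality

On a bounded Lipschitz set $D$, the trace maps $W^{1,1}(D)$ boundedly into $L^1(\partial D)$, with a bound $c_D$ that depends only on the Lipschitz character of $D$ [2, Sect. 4.3]. For $v\in H^1(D)$ we apply this to $v^2$:

$$\|v\|_{\partial D}^2\le c_D\int_D\big(v^2+2|v||\nabla v|\big)\,dx\le3c_D\|v\|_D\|v\|_{H^1(D)}.$$

Take $D=\mathcal I(t)$, whose boundary contains $\Gamma(t)$. Integration in $t$ and the Cauchy–Schwarz inequality give (6).

### 4.2 Green's formula with a bounded coefficient

For smooth data, integration by parts on $\mathcal A$ gives

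$$b(w,p)-(w,q)_{\mathcal A}=\int_0^T(w,\sigma\partial_\nu p)_{\Gamma(t)}\,dt,$$

and (7) follows. A merely bounded $\sigma$ has no trace, so we justify (7) in general by a cutoff argument.

We first recall how averages over boundary strips behave. Let $D$ be a bounded Lipschitz set, $D_\delta=\{x\in D:\operatorname{dist}(x,\partial D)<\delta\}$ and $\frac12<s<1$. For $v\in H^s(D)$ and small $\delta$,

$$\delta^{-1}\|v\|_{D_\delta}^2\le c_{D,s}\|v\|_{H^s(D)}^2,\qquad\lim_{\delta\to0}\delta^{-1}\|v\|_{D_\delta}^2=\|v\|_{\partial D}^2.\tag{8}$$

Here $c_{D,s}$ and the range of $\delta$ depend only on $s$ and the Lipschitz character of $D$. Indeed, in a chart where $D=\{x_n>h(x')\}$, the strip is $\{0<x_n-h(x')<r_\delta(x')\}$. The ratio $r_\delta/\delta$ is bounded and tends to $(1+|\nabla h|^2)^{1/2}$ wherever $h$ is differentiable, hence almost everywhere. The inequality follows by applying the trace theorem $H^s(D)\to L^2(\partial D)$ [4, Chap. 3] to the shifted graphs $x_n=h(x')+r$ and integrating in $r$. The limit holds for smooth $v$ by dominated convergence, and then for all $v$ by density.

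Now put $R(w)=b(w,p)-(w,q)_{\mathcal A}$. Both sides of (7) are continuous on $Y$, and $C_c^\infty((0,T]\times\Omega)$ is dense in $\{w\in Y:w(0)=0\}$. So let $w$ be such a smooth function, and choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi w=w$. For $0<\delta\le1$ set

$$d(t,x)=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal A(t)),\qquad\theta=\max\{0,1-d/\delta\},\qquad S_\delta=\{0<d<\delta\}.$$

We have $|\nabla d|\le1$, and $d$ is Lipschitz in $t$ because $\mathcal A$ is cylinder-like. Thus $(1-\theta)w$ is admissible in (4), and $R(w)=R(\theta w)$. Expanding $R(\theta w)$ gives

$$|R(w)|\le\|\sigma\|_{L^\infty}\,\delta^{-1}\|w\|_{S_\delta}\|\chi\nabla p\|_{S_\delta}+c_w\int_{S_\delta}\big(\delta^{-1}|p|+|\nabla p|+|q|\big)\,dx\,dt,\tag{9}$$

with $c_w$ independent of $\delta$.

Fix $s\in(\frac12,1)$ with $s\le\frac12+\varepsilon$, and apply (8) on $\mathcal A(t)$ to the functions $1$, $p$, $w$ and $\chi\nabla p$. The inequality in (8) permits dominated convergence in $t$. We obtain $|S_\delta|=O(\delta)$ and, since $p$ has zero trace, $\|p\|_{S_\delta}^2=o(\delta)$. By the Cauchy–Schwarz inequality, the integral in (9) tends to zero.

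The first term in (9) tends to $\|\sigma\|_{L^\infty}\|w\|_\Sigma\|\chi\nabla p\|_\Sigma$. Finally, $|\nabla p|=|\partial_\nu p|$ on $\Gamma(t)$, because $p(t)\in(H_0^1\cap H^{1+s})(\mathcal A(t))$ has vanishing tangential gradient on the boundary. This proves (7). $\square$

## 5 Conclusions

The condition number of the preconditioned system is controlled by the norm of the map $u\mapsto My$ defined by the forward equation (1). One energy inequality bounds this norm for every measurable inactive set and gives Theorems 1 and 2 of [9].

For space-time tracking under Assumption 1, one further test of (1), with a function vanishing on the inactive set, gives the $O(\alpha^{-1/4})$ bound of Theorem 3. The argument needs no description of $\hat Z$, no embedding of adjoint states into $Y$, and no transmission problem. It uses the normal derivative bound only in time-integrated form.
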